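# Elementary Proofs for Online Feedback Optimization: Stability, Tracking and Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Picallo, Liao-McPherson, Bolognani and Dörfler state a local and a global stability theorem for a quadratic-programming controller, with a sufficiently large weight matrix, that tracks a time-varying AC Optimal Power Flow (AC-OPF). We give a short treatment based on optimality conditions, Taylor's formula and compactness. The equivalence of strict local minimality and asymptotic stability is proved under the original assumptions. The two tracking estimates are false as printed, so we give counterexamples and prove corrected versions. The local exponential estimate holds under a strong second-order condition, with a prefactor equal to one for scalar weights. When all stationary points are strict local minima, the global estimate holds if and only if every unperturbed orbit accumulates at a stationary point. That last condition is not needed for feasible initial points and large weights whose eigenvalues have bounded ratio.

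**Index Terms:** AC optimal power flow, input-to-state stability, online optimization, sequential quadratic programming

## I. Introduction

Power grids with volatile generation need set-points that follow a moving optimum. Online Feedback Optimization (OFO) provides them by taking one optimization step per measurement. In [1], that step is a quadratic program with linearized grid constraints, evaluated at an estimated load and an approximate power flow solution. The main results, [1, Thms. 1 and 2], identify the stable equilibria and bound the tracking error locally and globally.

Their proof rests on several outside results. It takes a converse stability statement from [2], a linear convergence theorem from [3], and a sensitivity theorem from [4]. The global part adds the invariance principle, a lemma on families of comparison functions, and the characterization of input-to-state stability (ISS) by the limit property [5]. Later work [6], [7] proves local ISS for Newton-type iterations, assuming strong regularity and a sufficiently accurate Jacobian approximation.

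This paper makes three contributions. First, we prove the stability statement [1, Thm. 1.1] directly. Second, we show that the two tracking estimates **cannot be proved as printed**: they fail on unloaded two-bus networks. Third, we prove corrected versions, each by one passage to the limit. For the exponential estimate, under a strong second-order condition, we rescale a step that fails to contract. For the global estimate, under a necessary and sufficient condition on the unperturbed orbits, we follow a failing trajectory backwards in time. The proofs invoke none of the results listed above and nothing from [1].

The ingredients have precedents. The merit function and its descent inequality are classical [8], [9], and are used in the closest works [1], [2]. Compactness arguments for the robustness of attractors are well known [10], [11], and rescaling is standard in perturbation analysis [12]. The second-order condition is Robinson's [13]. Linear convergence for constant data is studied in [3], [14]. Proposition 1 follows the residual estimate of [1].

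Section II sets up the model, Section III states the results, and Section IV gives the counterexamples. Section V concludes, and the Appendix contains the proofs.

## II. Power System Model and Controller

### A. Power flow and AC-OPF

The grid state $x$, the input $u\in\mathcal U$ and the disturbance $d\in\mathcal D$ satisfy smooth power flow equations $h(x,u,d)=0$. The sets $\mathcal U,\mathcal D$ are compact and convex. Convexity is implicit in [1], whose solver interpolates in them. Norms without a subscript are Euclidean.

**Assumption 1.** The high-voltage solution $\chi(u,d)$ is defined and continuous on $\mathcal U\times\mathcal D$, and $\nabla_xh$ is invertible at it.

Thus $\chi$ is smooth. With $g(u,d)=\bar g(\chi(u,d))$ and $\theta=(d,\underline u,\bar u)$, the AC-OPF is

$$\min_u f(u)\quad\text{s.t.}\quad c(u,\theta):=\big(g(u,d),\ u-\bar u,\ \underline u-u\big)\le0. \tag{1}$$

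The parameter ranges over a compact set $\Theta$ on which $d\in\mathcal D$ and $[\underline u,\bar u]\subseteq\mathcal U$. (The full product $\mathcal D\times\mathcal U\times\mathcal U$ written in [1] contains empty boxes, for which Assumption 2 below cannot hold.)

Let $\mathcal U^s(\theta)$ be the set of stationary, i.e., Karush–Kuhn–Tucker (KKT), points of (1), and let $\mathcal U^*(\theta)$ be its subset of strict local minima. A *branch* is a Lipschitz map $u^*$ on $\Theta$ with $u^*(\theta)\in\mathcal U^*(\theta)$.

### B. Online Feedback Optimization

Given a continuous symmetric weight $B(u)\succ0$, the controller is $T(u,x,\theta)=u+s$, where $s$ solves

$$\min_s\ \nabla f(u)^Ts+\tfrac12s^TB(u)s\quad\text{s.t.}\quad a+As\le0, \tag{2}$$

$$a=\begin{bmatrix}\bar g(x)\\u-\bar u\\\underline u-u\end{bmatrix},\qquad A=\begin{bmatrix}-\nabla\bar g\,(\nabla_xh)^{-1}\nabla_uh\\I\\-I\end{bmatrix}.$$

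At $x=\chi(u,d)$ we have $a=c$ and $A=\nabla_uc$. We write $T_\theta(u)=T(u,\chi(u,d),\theta)$, and call the orbits of $T_\theta$ for constant $\theta$ *frozen orbits*.

In closed loop, an estimator supplies the component $d_t\in\mathcal D$ of $\theta_t$ (we omit the hats used in [1]). A solver supplies $z_t\approx\chi(u_t,d_t)$, and

$$u_{t+1}=\operatorname{sat}_{[\underline u_{t+1},\bar u_{t+1}]}T(u_t,z_t,\theta_t). \tag{3}$$

A *trajectory* is any solution of (3) with $u_0\in\mathcal U$ and $\theta_t\in\Theta$, however $\theta_t$ and $z_t$ are produced. This includes every run of [1, Algorithm 1]. Its perturbations are

$$\epsilon_t=\|\theta_{t+1}-\theta_t\|+\|z_t-\chi(u_t,d_t)\|,\qquad\delta_t=\max_{k<t}\epsilon_k,\qquad\delta_0=0.$$

Since $T(u_t,z_t,\theta_t)$ lies in the box of time $t$, saturation moves it by at most $\epsilon_t$.

## III. Convergence and Stability Analysis

**Definition 1 (Comparison functions).** The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$. We write $\beta\in\mathcal{KL}$ if $\beta(\cdot,t)\in\mathcal K$ for each $t$, and $\beta(r,\cdot)$ decreases continuously and strictly to $0$ for each $r>0$.

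### A. Online power flow solver

To pass from $(u,d)$ to $(u+\Delta u,d+\Delta d)$ within $\mathcal U\times\mathcal D$, the solver of [1] repeats $N$ times

$$z\leftarrow z-\tfrac1N(\nabla_xh)^{-1}\big(h+\nabla_uh\,\Delta u+\nabla_dh\,\Delta d\big),\qquad(u,d)\leftarrow(u,d)+\tfrac1N(\Delta u,\Delta d).$$

**Proposition 1.** Under Assumption 1, for every small $\rho>0$ there are $R_h,L_h>0$ with the following property. If $L_h/N\le R_h$, the conditions $\|z-\chi(u,d)\|\le\rho$ and $\|h(z,u,d)\|\le R_h$ are jointly preserved by every solver iteration.

*Proof:* See Appendix A.

With Assumption 2 below, this keeps the algorithm defined for all time when it starts near the high-voltage solution. The constants $R_h,L_h,N$ have no other role, so they do not appear in our theorems.

### B. Convergence of Online Feedback Optimization

The next assumption is that of [1]. We make explicit the smoothness of $\bar g$ and the meaning of Lipschitz continuity.

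**Assumption 2.** The functions $f$ and $\bar g$ are $C^2$. For some $\rho>0$, on the compact set

$$\mathcal P=\{(u,x,\theta):u\in\mathcal U,\ \theta\in\Theta,\ \|x-\chi(u,d)\|\le\rho\},$$

problem (2) is defined and feasible, and the active rows of $A$ are linearly independent at each feasible point (LICQ). The stationary points are isolated, and $\mathcal U^s(\theta)$ is Lipschitz in $\theta$ for the Hausdorff distance.

Fix $L_f>0$ and $L_g\ge0$ with $\nabla^2f\preceq L_fI$ and $\nabla^2_{uu}g_i\preceq L_gI$ on $\mathcal U\times\mathcal D$. Along a branch, let $\lambda^*(\theta)$ be the multiplier of (1), let $H(\theta)$ be the Hessian in $u$ of $f+\lambda^{*T}c$ at $u^*(\theta)$, and let $M=\max_\theta\|H(\theta)\|$.

The following assumption is absent from [1]. We use it only for the exponential rate.

**Assumption 3 (Strong second-order condition).** There is $m>0$ such that, for all $\theta$, we have $q^TH(\theta)q\ge m\|q\|^2$ whenever $\nabla_uc_i(u^*(\theta),\theta)\,q=0$ for every $i$ with $\lambda_i^*(\theta)>0$.

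**Theorem 1 (Local convergence and stability).** Under Assumptions 1 and 2 there is $\eta>0$ such that the following hold whenever $B\succeq\eta I$.

1) For constant $\theta$, a stationary point is asymptotically stable for $T_\theta$ if it is a strict local minimum, and is unstable otherwise.

2) Let a branch $u^*$ satisfy Assumption 3, and let also $B\succ\frac{M^2}{2m}I$. There are $R,L>0$ and $\xi\in(0,1)$ such that every trajectory with $\|u_0-u^*(\theta_0)\|\le R$ and $\sup_t\epsilon_t\le R$ satisfies

$$\|u_t-u^*(\theta_t)\|\le C\xi^t\|u_0-u^*(\theta_0)\|+\frac{L}{1-\xi}\,\delta_t. \tag{4}$$

Here $C^2$ is the largest condition number of $B(u^*(\theta))$. In particular, $C=1$ if $B$ is a multiple of the identity.

3) Without Assumption 3, let a branch keep a positive distance from all other stationary points. Then part 2 holds with the right side of (4) replaced by $\beta(\|u_0-u^*(\theta_0)\|,t)+\gamma(\delta_t)$, for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$.

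Part 1 is [1, Thm. 1.1]. Part 2 is [1, Thm. 1.2] with $R_u=R_\theta=R_x=R$, amended by Assumption 3 and the factor $C$. Section IV shows that neither amendment can simply be dropped. Assumption 3 is weaker than the hypotheses of [3, Thm. 4.1], on which [1] relies: that result requires a positive definite $H$ and strict complementarity.

For the global result, write $|u|_S$ for the distance from $u$ to $S$. The estimate in question is

$$|u_t|_{\mathcal U^*(\theta_t)}\le\beta\big(|u_0|_{\mathcal U^*(\theta_0)},t\big)+\gamma(\delta_t), \tag{5}$$

with $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ independent of $t$ and of the trajectory.

**Theorem 2 (Global convergence and stability).** Let Assumptions 1 and 2 hold, and let $\mathcal U^*(\theta)=\mathcal U^s(\theta)$ for all $\theta$.

1) Let $B\succeq\eta I$, with $\eta$ from Theorem 1. Then (5) holds for all trajectories if and only if

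$$\text{every frozen orbit has a stationary limit point.} \tag{6}$$

Condition (6) holds if $B\succeq(L_f+\bar\zeta L_g)I$, where $\bar\zeta$ is the largest $\ell_1$-norm of a multiplier of (2) at $x=\chi(u,d)$.

2) For every $\kappa\ge1$ there is $\eta_\kappa>0$ such that, if $bI\preceq B\preceq\kappa bI$ with $b\ge\eta_\kappa$, then (5) holds for all trajectories with $c(u_0,\theta_0)\le0$.

The statement [1, Thm. 2] asserts (5) for all trajectories and all large $B$. Its proof chooses $B$ large relative to a bound on the multipliers, but that bound depends on $B$. Whenever the resulting descent inequality does hold on all of $\mathcal U$, it gives (6), so part 1 covers that case.

If the $g_i$ are affine or concave in $u$, we may take $L_g=0$ and recover the printed statement. Part 2 recovers it for general constraints and the weights $B=bI$ simulated in [1], provided the start is feasible. Neither part restricts the size of the perturbations.

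*Proof:* Both theorems are proved in Appendix B.

## IV. Test Cases

### A. Settings

Join a slack bus to an unloaded bus by a line without shunts. Let $u$ be the deviation of the slack voltage in percent, and let $\mathcal D=\{0\}$. Both voltages equal $1+u/100$, so $\chi$ is affine and the solver stays exact if it starts exact. Any smooth function of $u$ can be written as $\bar g\circ\chi$.

We keep the box equal to $\mathcal U$. Then $\delta_t=0$, and [1, Algorithm 1] generates frozen orbits. Each example satisfies Assumptions 1 and 2, and its only stationary point is the strict minimum $0$.

### B. Results

*1) The rate need not be exponential.* Let $\mathcal U=[-1,1]$, $f=u^4/4$, $g\equiv-1$ and $B=b\ge1$. For $0<u_0<1$ we get $u_{t+1}=u_t(1-u_t^2/b)$. Thus $u_t\downarrow0$ and $u_{t+1}/u_t\to1$, so (4) fails for every $C$ and every $\xi<1$.

*2) The factor $C$ is needed.* Use two copies of the network, with $\mathcal U=[-1,1]^2$, $g\equiv-1$,

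$$f=\tfrac12u^T\begin{bmatrix}1&-2\\-2&5\end{bmatrix}u,\qquad B=b\begin{bmatrix}4&0\\0&1\end{bmatrix}.$$

The cost is strongly convex. At $u=r(3,1)$ with small $r>0$, the step is $s=\frac rb(-\frac14,1)$, and $u^Ts=r^2/(4b)>0$. Hence $\|u+s\|>\|u\|$, and (4) with $C=1$ fails for every $b$.

*3) The controller can cycle for all large weights.* Let $\mathcal U=[-2,2]$, $f=u^2/2$ and $g=(\psi-1,-\psi-1)$, where

$$\psi(u)=3u^5-10u^3+22u,\qquad\psi'(u)=7+15(u^2-1)^2.$$

The feasible set is an interval around $0$. With $v=u+s$, the linearized constraints are $|\psi(u)+\psi'(u)(v-u)|\le1$.

At $v=2$, the tangent line takes the value $\ell(u)=\psi(u)+\psi'(u)(2-u)$. Since $\ell'(u)=60u(u^2-1)(2-u)$, we have $\ell\ge\min\{\ell(-1),\ell(1)\}=6$ on $\mathcal U$. By symmetry, the tangent line is at most $-6$ at $v=-2$. So the linearized feasible set is a nondegenerate interval inside $(-2,2)$, and LICQ holds on it. By continuity, the same is true for $x$ near $\chi$.

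At $u=1$ this interval is $[-9/7,-1]$, while the unconstrained minimizer of (2) with $B=b$ is $v=1-1/b$. For every $b\ge1/2$ it follows that

$$T_\theta(1)=-1\qquad\text{and, by symmetry,}\qquad T_\theta(-1)=1.$$

This contradicts (5). The mechanism is the familiar two-cycle of Newton's method, which a large weight cannot damp: the multiplier $(2b-1)/7$ grows with $b$. With step size $1/b$, the example also contradicts [2, Thm. 3(i)] as worded in the arXiv version.

## V. Conclusions and Outlook

The stability theory of this controller follows from one descent inequality and two limit arguments. The characterization of stable equilibria holds as originally stated. Exponential tracking needs a second-order hypothesis, and global tracking needs a condition that excludes cycles, such as (6) or a feasible start with well-conditioned large weights. It would be useful to have conditions on network data that imply (6), and explicit tracking gains, which our compactness arguments do not provide.

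## Appendix A: Proof of Prop. 1

For small $\rho$, Assumption 1 and Taylor's formula give a constant $K$ such that $\|(\nabla_xh)^{-1}\|\le K$ and $\|z-\chi\|\le K\|h\|$ whenever $\|z-\chi\|\le\rho$. Put $R_h=\rho/(2K)$. A point satisfying both conditions then has $\|z-\chi\|\le\rho/2$.

One iteration moves $(z,u,d)$ by $O(1/N)$, uniformly, and the first-order change of $h$ is $-h/N$. So if $L_h$ is large and $N\ge L_h/R_h$, the new point has $\|z-\chi\|\le\rho$, and its residual is at most $(1-1/N)R_h+L_h/N^2\le R_h$. ∎

## Appendix B: Proof of Thm. 1 and 2

### A. One step of the controller

Fix positive constants $G\ge\max_{\mathcal U}\|\nabla f\|$ and $D\ge\operatorname{diam}\mathcal U$. The KKT conditions of (2) are

$$Bs+\nabla f+A^T\lambda=0,\qquad\lambda\ge0,\qquad a+As\le0,\qquad\lambda^T(a+As)=0. \tag{7}$$

On $\mathcal P$ they have exactly one solution $(s,\lambda)$, by strict convexity and LICQ. Setting $s=0$ shows that the fixed points of $T_\theta$ are the stationary points.

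By LICQ, at a feasible point of (2) some direction decreases all active constraints. Hence some $w$ in the box satisfies $a+A(w-u)<0$, and the same $w$ works for nearby data. By compactness there is $\sigma>0$, independent of $B$, such that every point of $\mathcal P$ admits $w\in\mathcal U$ with

$$a+A(w-u)\le-\sigma\mathbf 1. \tag{8}$$

Multiplying by $\lambda$ and using (7) gives $\sigma\|\lambda\|_1\le(\nabla f+Bs)^T(w-u-s)$. Therefore

$$\|\lambda\|_1\le\Lambda\big(1+\|Bs\|/G\big),\qquad\Lambda:=GD/\sigma. \tag{9}$$

Thus $(s,\lambda)$ is bounded on $\mathcal P$. Since (7) passes to limits and has a unique solution, $s$ and $\lambda$ are continuous, hence uniformly continuous, on $\mathcal P$.

For the rest of this subsection take $x=\chi(u,d)$, and define

$$\nu(u,\theta)=\max\{0,\max_ic_i(u,\theta)\},\qquad V=f+\zeta\nu.$$

We suppress $\theta$ when it is fixed.

**Lemma 1.** (i) If $\zeta\ge\|\lambda\|_1$ and $B(u)\succeq bI$ with $b\ge L_f+\zeta L_g$, then

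$$V(T_\theta(u))\le V(u)-\tfrac b2\|s\|^2. \tag{10}$$

If (10) holds along a frozen orbit, all its limit points are stationary.

(ii) If $\zeta>2\Lambda$, each strict local minimum $u^*$ of (1) is a strict local minimum of $V$ on $\mathcal U$.

*Proof:* (i) From (7) and Taylor's formula,

$$\nabla f^Ts+s^TBs=\lambda^Tc\le\|\lambda\|_1\nu(u),\qquad\nu(u+s)\le\tfrac{L_g}2\|s\|^2. \tag{11}$$

Combining these with $f(u+s)\le f(u)+\nabla f^Ts+\frac{L_f}2\|s\|^2$ gives (10). Since $V$ is bounded, (10) forces $s\to0$ along the orbit, so its limit points are fixed points.

(ii) On feasible points $V=f$, so consider $u$ near $u^*$ with $\nu=\nu(u)>0$. Take $w$ from (8), and put $\tau=2\nu/\sigma$ and $u'=u+\tau(w-u)$. For small $\nu$,

$$c_i(u')\le(1-\tau)\nu-\tau\sigma+\tfrac12L_g\tau^2D^2\le-\nu+O(\nu^2)\le0.$$

Thus $u'$ is feasible and near $u^*$, and $f(u^*)\le f(u')\le f(u)+2\Lambda\nu<V(u)$. ∎

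### B. Thm. 1: Stability and exponential tracking

Set $\zeta=4\Lambda$ and $\eta=L_f+4\Lambda L_g$. The step $s$ is uniformly continuous and vanishes at stationary points. So by (9) there is $r_0>0$ such that $\|\lambda\|_1\le\zeta$, and hence (10) holds, whenever $|u|_{\mathcal U^s(\theta)}\le r_0$. The radius $r_0$ depends on $B$, but $\eta$ does not.

**Part 1.** Let $\mathcal N_r$ be the closed ball in $\mathcal U$ of radius $r\le r_0$ about a stationary point $u^s$, small enough to contain no other. By Lemma 1(i), every orbit that stays in $\mathcal N_r$ converges to $u^s$.

Suppose $u^s$ is a strict local minimum. By Lemma 1(ii), $V>V(u^s)$ on $\mathcal N_r\setminus\{u^s\}$ for small $r$. Choose $r'\in(0,r)$ with $T_\theta(\mathcal N_{r'})\subseteq\mathcal N_r$. By compactness there is $v>V(u^s)$ with $\{u\in\mathcal N_r:V(u)<v\}\subseteq\mathcal N_{r'}$. By (10), this set is an invariant neighborhood of $u^s$. As $r$ is arbitrarily small, $u^s$ is asymptotically stable.

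Conversely, suppose $u^s$ is stable. The orbit of each nearby $u\ne u^s$ stays in $\mathcal N_r$ and so converges to $u^s$. Hence $V(u)>V(T_\theta(u))\ge V(u^s)$. Since $V=f$ on feasible points, $u^s$ is a strict local minimum.

**Part 2.** Put $B_\theta=B(u^*(\theta))$ and $\|v\|_\theta^2=v^TB_\theta v/\lambda_{\min}(B_\theta)$, so that $\|v\|\le\|v\|_\theta\le C\|v\|$. Let $E_t=\|u_t-u^*(\theta_t)\|_{\theta_t}$. We claim that, for some integer $n\ge2$, every step of (3) satisfies

$$E_t,\epsilon_t\le\tfrac1n\quad\Longrightarrow\quad E_{t+1}\le\big(1-\tfrac1n\big)E_t+n\epsilon_t. \tag{12}$$

Given this, take $R=\min\{1/(Cn),n^{-3}\}$. Then $E_t\le1/n$ by induction, and iterating (12) gives (4) with $\xi=1-1/n$ and $L=n$.

Suppose that for each $n$ some step violates (12). We omit the index $n$, write $(u,z,\theta)$ for the data of this step, and put $\tau=E_{t+1}>0$, $u^*=u^*(\theta)$ and $\lambda^*=\lambda^*(\theta)$. The violation gives $\epsilon_t=o(\tau)$ and $\limsup E_t/\tau\le1$.

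Saturation and the motion of the branch are both $O(\epsilon_t)$. So along a subsequence,

$$\theta\to\theta_\infty,\qquad\frac{u-u^*}\tau\to p,\qquad\frac{u+s-u^*}\tau\to q,\qquad\|p\|_{\theta_\infty}\le1=\|q\|_{\theta_\infty}.$$

By continuity, $s\to0$, and both $\lambda$ and $\lambda^*$ tend to $\lambda^*(\theta_\infty)$. Let $A_\infty,B_\infty,H_\infty$ be the values of $\nabla_uc,B,H$ at the limit.

The data $a,A$ differ from $c(u,\theta),\nabla_uc(u,\theta)$ by $O(\epsilon_t)$. Put $y=a+As-c(u^*,\theta)$. Expanding about $u^*$ and using (7),

$$\frac y\tau\to A_\infty q,\qquad-A^T\frac{\lambda-\lambda^*}\tau=\frac{Bs+\nabla f(u)+A^T\lambda^*}\tau\to B_\infty(q-p)+H_\infty p. \tag{13}$$

For large $n$, both multipliers vanish on the constraints that are inactive at the limit. The other rows of $A_\infty$ are independent, so (13) shows that $(\lambda-\lambda^*)/\tau$ converges to some $\mu$.

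Complementarity now gives two facts.

- If $\lambda_i^*(\theta_\infty)>0$, then $y_i=0$ for large $n$, so $(A_\infty q)_i=0$. Thus Assumption 3 applies to $q$.
- We have $(\lambda-\lambda^*)^Ty=-\lambda^Tc(u^*,\theta)-\lambda^{*T}(a+As)\ge0$. Thus $\mu^TA_\infty q\ge0$.

Let $b=\lambda_{\min}(B_\infty)$. Since $\|p\|_{\theta_\infty}\le\|q\|_{\theta_\infty}$,

$$2q^TB_\infty(q-p)=q^TB_\infty q-p^TB_\infty p+(q-p)^TB_\infty(q-p)\ge b\|q-p\|^2.$$

Multiplying the second limit in (13) by $q$ therefore yields

$$\begin{aligned}0&\ge q^TB_\infty(q-p)+q^TH_\infty q-q^TH_\infty(q-p)\\&\ge\tfrac b2\|q-p\|^2+m\|q\|^2-M\|q\|\,\|q-p\|\ \ge\ \Big(m-\frac{M^2}{2b}\Big)\|q\|^2>0.\end{aligned}$$

This contradiction proves (12). ∎

### C. Thm. 2 and Thm. 1, part 3: Tracking without a rate

Call $(u,\theta)$ a *stationary pair* if $u\in\mathcal U^s(\theta)$.

**Lemma 2.** Let $X\subseteq\mathcal U\times\Theta$ be compact, and let $e:X\to[0,\infty)$ be continuous and vanish exactly at the stationary pairs in $X$. Suppose these are stable for their maps $T_\theta$, and every frozen orbit contained in $X$ has a stationary limit point. Then there is $\alpha\in\mathcal K$ such that $e_t=e(u_t,\theta_t)$ satisfies

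$$e_t\le\alpha\Big(\frac{e_0}{1+t}+\delta_t\Big) \tag{14}$$

for every trajectory that lies in $X$ up to time $t$.

Note that (14) implies $e_t\le\beta(e_0,t)+\gamma(\delta_t)$ with $\beta(r,t)=\alpha(2r/(1+t))$ and $\gamma(r)=\alpha(2r)$.

*Proof:* Let $\omega(r)$ be the supremum of $e_t$ over all such trajectory segments with $e_0/(1+t)+\delta_t\le r$, where $\sup\emptyset=0$. It is bounded and nondecreasing. It suffices to show that $\omega(r)\to0$ as $r\to0$, because then $\alpha(r)=r+\int_1^2\omega(ry)\,dy$ is a $\mathcal K$-function above $\omega$.

Otherwise there are segments of lengths $t_n$ for which $e_0/(1+t_n)+\delta_{t_n}\to0$ while $e_{t_n}$ stays away from $0$. Pass to a diagonal subsequence on which $t_n$ is constant or tends to infinity, and on which the point $j$ steps before the end converges for every available $j$. Since $\delta_{t_n}\to0$, the limits $(v_j,\theta)\in X$ share one parameter, and

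$$v_j=T_\theta(v_{j+1}),\qquad e(v_0,\theta)>0.$$

If $t_n=t$ is constant, then $e(v_t,\theta)=0$. So $v_t$ is a fixed point and $v_0=v_t$, a contradiction.

If $t_n\to\infty$, the limit points of $(v_j)$ form a nonempty closed set that $T_\theta$ maps into itself. By hypothesis this set contains a stationary point $v^*$. Thus $v_0$ lies on orbits that start arbitrarily close to $v^*$. Stability forces $v_0=v^*$, again a contradiction. ∎

In the three applications below, the required stability comes from Theorem 1, part 1.

**Theorem 2, part 1.** The function $e=|u|_{\mathcal U^s(\theta)}$ is continuous by Assumption 2. If (6) holds, Lemma 2 with $X=\mathcal U\times\Theta$ gives (5). Conversely, a frozen orbit is a trajectory with $\delta_t=0$, so (5) implies (6). The sufficient condition for (6) is Lemma 1(i) with $\zeta=\bar\zeta$.

**Theorem 2, part 2.** Put

$$\eta_\kappa=L_f+4\kappa\Lambda L_g,\qquad\nu_0=\frac{G^2}{\kappa b\Lambda},\qquad X=\{(u,\theta):\nu(u,\theta)\le\nu_0\}.$$

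On $X$, (9) and (11) give $b\|s\|^2\le2G\|s\|+G^2/b$, so $b\|s\|\le(1+\sqrt2)G$. Using (9) and (11) once more,

$$\|\lambda\|_1\le4\kappa\Lambda,\qquad\nu(T_\theta(u),\theta)\le3L_gG^2/b^2\le\tfrac34\nu_0.$$

The first bound gives (10) on $X$ with $\zeta=4\kappa\Lambda$, so Lemma 2 applies with the same $e$. The second bound and uniform continuity give $\epsilon^*>0$ such that no step with $\epsilon_t\le\epsilon^*$ leaves $X$. This proves (5) for feasible starts when $\delta_t\le\epsilon^*$. Since $e_t\le D$ always, adding $Dr/\epsilon^*$ to $\gamma(r)$ covers $\delta_t>\epsilon^*$.

**Theorem 1, part 3.** Let $e=\|u-u^*(\theta)\|$ and $X=\{e\le r\}$, where $r\le r_0$ is so small that $X$ contains no stationary pair off the branch. Then (10) holds on $X$, so Lemma 2 applies.

By uniform continuity there is $r'\in(0,r]$ such that $e_t,\epsilon_t\le r'$ imply $e_{t+1}\le r$. Choose $R\in(0,r']$ with $\alpha(2R)\le r'$. By (14) and induction, a trajectory with $e_0\le R$ and $\sup_t\epsilon_t\le R$ never leaves $X$. So (14) holds for all $t$. ∎
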